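\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\epsilon}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{On Whole-Sequence Convergence of Self-paced Learning\\
for Arbitrary Learning Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Self-paced learning (SPL) alternates between weighting the training samples
and refitting the model. Ma, Liu and Meng showed that its cluster points are
critical for an implicit robust objective, provided that the losses are smooth,
the regularizer is coercive and the refitting errors are summable. These
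hypotheses do not force the iteration to converge. We prove that, for the usual
regression losses and soft weighting rules, the whole sequence of weights
converges for almost every label vector. The learning machine may be any
function, the regularizer may be any function bounded below, and the errors
need only tend to zero. For the squared loss and bounded iterates we also obtain,
outside a countable set of paces, convergence of the fitted values of the
retained samples, at a linear rate if the errors decay geometrically. For
semialgebraic models and a wide class of definable ones, we prove convergence of
the weights for every label vector under a sharp error condition, even when the
parameters escape to infinity.
\end{abstract}

\section{Introduction}

Self-paced learning trains a model mainly on the samples that it currently finds
easy \cite{kumar}. Its soft weighting versions have been applied to multimedia
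search \cite{jiang}, matrix factorization \cite{zhao} and other tasks with
unreliable data. Meng, Zhao and Jiang \cite{meng} explained its robustness by
identifying its alternating optimization strategy (AOS) with a majorization
minimization (MM) algorithm for an implicit objective that discounts large
losses.

Ma, Liu and Meng \cite{ma} then showed that every cluster point of AOS is
critical for this objective. Their result does not say whether SPL ever settles
on which samples to trust, and under their hypotheses it need not
(Example~\ref{ex:zigzag}). The usual remedy is a Kurdyka--{\L}ojasiewicz (KL)
assumption together with a strong convexity or smoothness condition.

We show that noise in the labels is enough. If the labels have a joint density,
then with probability one the weights of the unmodified algorithm converge from
every starting point, whatever the learning machine is, as long as the errors
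vanish. For least squares we also obtain rates. To cover discrete labels, we
prove a second convergence theorem for definable models, which needs neither
strong convexity nor smoothness. Both rest on a corrected and strengthened form
of the MM theorem of \cite{ma}.

Section~2 gives the background and Section~3 the results. The longer proofs are
in the appendices.

\section{Related work}

We recall the two objectives of SPL and then review the convergence theory
available for them.

\subsection{The SPL objective}

For data $\{(x_i,y_i)\}_{i=1}^N$ and a learning machine $g$ with parameter
$w\in\R^D$, write $g_i(w)=g(x_i,w)$ and $l_i(w)=L(y_i,g_i(w))$. The
\textbf{self-paced objective} is
\[
 E(w,v)=Q_v(w)+\sum_{i=1}^N f(v_i),\qquad
 Q_v(w)=\phi(w)+\sum_{i=1}^N v_il_i(w),\qquad v\in[0,1]^N .
\]
Here $f=f_\lambda$ is the \textbf{SP-regularizer} at a fixed pace $\lambda$.
We assume throughout:
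\begin{enumerate}
\item $\phi:\R^D\to\R\cup\{\infty\}$ is bounded below and not identically $\infty$;
\item the losses $l_i$ are finite and non-negative;
\item $f:[0,1]\to\R\cup\{\infty\}$ is convex and lower semicontinuous (lsc), and
it is finite and strictly convex on $(0,1]$.
\end{enumerate}
Losses that are only bounded below reduce to this case by adding a linear term
to $f$. Strict convexity expresses the assumption of \cite{ma} that the weight
\[
 v^*(l)=\arg\min_{s\in[0,1]}\{sl+f(s)\}
\]
is unique, and it makes $v^*$ continuous. Examples for $l\ge0$ are the polynomial
weight $(1-l/\lambda)_+^\alpha$ with $\alpha>0$ (called linear when $\alpha=1$),
the exponential weight $e^{-l/\lambda}$, and the mixture weight
$\min\{1,\gamma(\sqrt{\lambda/l}-1)_+\}$ with $\gamma>0$. We write
\[
 v(w)=\big(v^*(l_i(w))\big)_{i=1}^N,\qquad P(v)=\inf_wQ_v(w).
\]

\subsection{The implicit objective}

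The function $F(l)=\min_s\{sl+f(s)\}$ is concave and non-decreasing, with
$F'=v^*$ \cite{meng,liu}. The \textbf{implicit objective} and its surrogate are
\[
 G(w)=\phi(w)+\sum_iF(l_i(w)),\qquad U(w'|w)=E(w',v(w)).
\]
For $w,w'\in\dom\phi$, concavity gives
\begin{equation}\label{eq:breg}
\begin{split}
 0\le U(w'|w)-G(w')
 &=\sum_i\big[F(l_i(w))+v_i(w)(l_i(w')-l_i(w))-F(l_i(w'))\big]\\
 &\le\sum_i\big(v_i(w)-v_i(w')\big)\big(l_i(w')-l_i(w)\big).
\end{split}
\end{equation}
The \textbf{gap} at $w$ is the largest decrease that refitting can offer:
\[
 \delta(w)=G(w)-\inf U(\cdot|w)=Q_{v(w)}(w)-P(v(w)).
\]
Fix $\theta\in(0,1]$ and errors $\eps_k\ge0$. A \textbf{run} is a sequence
$\{w^k\}$ with $\sup_kG(w^k)<\infty$ and
\begin{equation}\label{eq:run}
 U(w^{k+1}|w^k)\le G(w^k)-\theta\,\delta(w^k)+\eps_k .
\end{equation}
Its weights are $v^k=v(w^k)$. For $\theta=1$, \eqref{eq:run} is the AOS with
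errors of \cite{ma}. For $\theta<1$, each refit has to realize only a fraction
of the gap. Ties between minimizers may be broken arbitrarily. We put
\begin{equation}\label{eq:d}
 d_k:=G(w^k)-G(w^{k+1})+\eps_k\ \ge\ \theta\,\delta(w^k)+U(w^{k+1}|w^k)-G(w^{k+1}).
\end{equation}

If $w^0\in\dom\phi$, the bound on $G(w^k)$ follows from \eqref{eq:run} when the
errors are summable. It also follows when the errors are bounded and either
$f(0)<\infty$ or the losses stay bounded. Indeed, then
$G(w^k)\le\delta(w^k)+C$, so $G(w^{k+1})\le(1-\theta)G(w^k)+C'$.

\subsection{Earlier convergence results}

Classical MM theory gives convergence of the whole sequence under the assumption
that the stationary points are isolated \cite{wu}. The KL approach
\cite{abs,bp} replaces this by assumptions on the geometry of the objective and
the size of the steps. In the weight variables, exact AOS is a
difference-of-convex algorithm. The KL theorems for that algorithm
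\cite{lethi,lpt,niu} treat bounded sequences and rely on strong convexity. When
$v^*$ is Lipschitz, the losses are bounded and the steps are exact, the potential
function of Liu, Pong and Takeda \cite{lpt} can be adapted to definable SPL
models, so we do not regard that case of Theorem~\ref{thm:def} as new. Chen, Fan
and So \cite{cfs} have recently extended KL arguments to a broad group of
Bregman kernels. For reweighted least squares, Peng, K\"ummerle and Vidal
\cite{pkv} prove stationarity results, and fast rates for linear regression
with Gaussian features.

Theorems~\ref{thm:ae} and~\ref{thm:rate} assume no KL property, no isolation of
stationary points and no structure of the machine. They combine Minty's
parametrization \cite{minty} with Sard's theorem for Lipschitz maps. This idea
was used by Drusvyatskiy and Lewis \cite{dl} for linear perturbations of convex
functions; see \cite{dil} for semialgebraic functions. Here the perturbation is
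the label vector, which enters a nonconvex objective nonlinearly. We also borrow
a standard barrier argument from stochastic approximation (compare
\cite{benaim}), the curve selection method of Kurdyka \cite{kurdyka}, the tail
sums of \cite{ma}, and the idea of enlarging a desingularizing function to
absorb errors \cite{lmq}.

\section{The main convergence results}

A point $w$ is \textbf{critical} if $0\in\partial G(w)$, where $\partial$ is the
limiting subdifferential \cite{rw}. \textbf{Definable} refers to a fixed
o-minimal structure on the real field \cite{vdd}. Semialgebraic functions are
definable in every such structure, and there is one that contains $\exp$ and
$\log$ as well.

We begin with a general MM algorithm. Let $G:\R^D\to\R\cup\{\infty\}$ be bounded
below, and let $U(\cdot|w)\ge G$ and $U(w|w)=G(w)$ for $w\in\dom G$. Put
$\delta(w)=G(w)-\inf U(\cdot|w)$, and define runs and $d_k$ by \eqref{eq:run}
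and \eqref{eq:d}. Call $c\in\R$ a \textbf{stationary value} if $G(w^n)\to c$ and
$\delta(w^n)\to0$ for some sequence, bounded or not. We shall use the following
contact condition.

\begin{description}
\item[(Q)] For each $c\in\R$ and each definable curve $w(t)$ with $G(w(t))=c+t$
for small $t>0$, there is a bounded definable curve $\xi$ in some $\R^m$ such
that, for small $t$ and all $s\in[t/2,t]$,
\[
 U(w(s)|w(t))-G(w(s))\le|\xi(s)-\xi(t)|^2 .
\]
\end{description}

\begin{theorem}\label{thm:mm}
Let $\{w^k\}$ be a run of an MM algorithm with $\eps_k\to0$.
\begin{enumerate}
\item[(a)] If the set of stationary values has empty interior, or if
$\sum\eps_k<\infty$, then $G(w^k)$ converges, $d_k\to0$ and $\delta(w^k)\to0$.
If in addition $G$ is lsc, each $U(w'|\cdot)$ is upper semicontinuous, and
$\partial U(w|w)\subset\partial G(w)$ on $\dom G$, then every cluster point is
critical.
\item[(b)] If $G$ and $U$ are definable and {\rm(Q)} holds, then the set of
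stationary values has empty interior. If moreover $\eps_k$ is non-increasing and
$\sum\sqrt{\eps_k}<\infty$, then $\sum\sqrt{d_k}<\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:mm}.\end{proof}

Theorem~1 of \cite{ma} asks only for lower semicontinuity of $U$, and this is
not sufficient. Take $G(w)=w^2$ and $U(w'|w)=w'^2+a(w)(w'-w)^2$, where
$a(w)=(w+1)/(w-1)$ for $w>1$ and $a(w)=0$ otherwise. All hypotheses of that
theorem hold, but from $w^0>1$ the iterates $w^{k+1}=(w^k+1)/2$ tend to the
non-critical point $1$. The SPL theorems of \cite{ma} remain true, and they are
contained in Corollary~\ref{cor}(a) below.

We now return to SPL. Let the labels range over an open interval $Y$. Let
$L:Y\times\R\to[0,\infty)$ be continuous, with $L(y,u)\to\infty$ as
$|u|\to\infty$ for each $y$. A sample with label $y$ and prediction $u$ has
weight $\omega(y,u)=v^*(L(y,u))$ and \textbf{influence}
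$\psi(y,u)=\omega(y,u)\,\partial_uL(y,u)$. The next condition says that the label
can be recovered locally from the prediction and the influence. It involves
neither $g$ nor $\phi$.

\begin{description}
\item[(W)] There are a countable set $A\ni0$ and countably many Lipschitz
functions $\chi_j:\R^2\to\R$ such that, whenever $\omega(y,u)\notin A$, the
function $L(y,\cdot)$ is $C^2$ near $u$ and $y=\chi_j(u,\psi(y,u))$ for some $j$.
\end{description}

By the inverse function theorem, suitable $\chi_j$ exist on any open set where
$\psi$ is $C^1$ and $\partial_y\psi\ne0$. They also exist on any $C^1$ curve
$y=\chi(u)$. Suppose that $v^*$ is piecewise analytic, and put into $A$ its
values at $0$, at the breakpoints and on the constant pieces. Then (W) holds for
the absolute loss. It holds for the squared loss unless $v^*(l)$ is a positive
multiple of $l^{-1/2}$ on an interval. In both cases, $\psi$ is a non-constant
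analytic function of $u-y$ on each remaining piece. This covers all the weights
listed in Section~2.1. Condition (W) also holds for the cross-entropy
$\log(1+e^u)-yu$ with soft labels $y\in(0,1)$ and exponential weights, since
$\partial_y\psi$ then vanishes only where $y=(1+e^{-u})^{-1}-\lambda/u$.

Our main theorem is the following.

\begin{theorem}\label{thm:ae}
Assume {\rm(W)}, and let $g_1,\dots,g_N:\R^D\to\R$ be arbitrary functions. Then
for Lebesgue almost every $y\in Y^N$ there is a countable set
$S(y)\subset[0,1]^N$ with the following property. For every run with
$\eps_k\to0$, the weights $v^k$ converge to a point $\bar v\in S(y)$. Moreover,
$G(w^k)$ converges, $\delta(w^k)\to0$, and $\{w^k\}$ is a minimizing sequence
for $Q_{\bar v}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:ae}.\end{proof}

One null set serves for all starting points, errors and tie-breaking rules. The
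proof uses no property of $\R^D$, so the parameter space may be any set. The
pace may also vary and approach its limit arbitrarily slowly; see the end of
Appendix~\ref{app:ae}.

For the squared loss we can say more. Let $v^*_\lambda(l)=h(l/\lambda)$, where
$h$ is H\"older continuous on $[0,\infty)$ with exponent $\alpha\in(0,1]$ and
satisfies the following condition.
\begin{description}
\item[(R)] There is a finite set $\Sigma\subset\{r:rh(r^2)\neq0\}$ such that every
compact subset of $\operatorname{cl}\{r:h(r^2)>0\}\setminus\Sigma$ is covered by
finitely many compact intervals, on each of which $r\mapsto rh(r^2)$ has a
Lipschitz inverse.
\end{description}
This holds for polynomial weights with $\alpha\le1$, where
$\Sigma=\{\pm(1+2\alpha)^{-1/2}\}$, for exponential weights, where
$\Sigma=\{\pm2^{-1/2}\}$, and for mixture weights, where $\Sigma=\emptyset$.

\begin{theorem}\label{thm:rate}
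Let $L(y,u)=(u-y)^2$ and assume {\rm(R)}. Fix $\phi$ and arbitrary functions
$g_i:\R^D\to\R$, all independent of $\lambda$. For all but countably many
$\lambda>0$, the following holds for almost every $y\in\R^N$. Along every run
with $\eps_k\to0$ and bounded losses, the limits $c=\lim G(w^k)$ and
$\bar v=\lim v^k$ exist, the limit $\bar u_i=\lim g_i(w^k)$ exists whenever
$\bar v_i>0$, and
\[
 e_k:=|G(w^k)-c|+|v^k-\bar v|^{2/\alpha}
 +\sum_{i:\,\bar v_i>0}|g_i(w^k)-\bar u_i|^2=O(\delta(w^k)).
\]
If the errors are zero or decay geometrically, then $e_k$ decays geometrically.
If $\eps_k=O(k^{-\beta})$ for some $\beta>0$, then $e_k=O(k^{-\beta})$. The
constants may depend on the data and the run.
\end{theorem}
\begin{proof}See Appendix~\ref{app:rate}.\end{proof}

These theorems say nothing about a prescribed label vector, such as one with
entries in $\{0,1\}$. For definable models no exception is needed, and the losses
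may have any form and may be discontinuous.

\begin{theorem}\label{thm:def}
Let $\phi,f,l_1,\dots,l_N$ be definable, and let $\{w^k\}$ be a run with
$\eps_k\to0$. Assume at least one of the following:
\begin{enumerate}
\item[(i)] $\phi,f,l_1,\dots,l_N$ are semialgebraic;
\item[(ii)] $v^*(l)=0$ for large $l$;
\item[(iii)] the losses $l_i(w^k)$ are bounded.
\end{enumerate}
Then $G(w^k)$ converges and $\delta(w^k)\to0$. If $\eps_k$ is non-increasing and
$\sum\sqrt{\eps_k}<\infty$, then $v^k$ converges to some $\bar v$, and $\{w^k\}$
is a minimizing sequence for $Q_{\bar v}$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:def}.\end{proof}

We next transfer these conclusions to the parameters.

\begin{corollary}\label{cor}
Let $\phi$ be lsc and the $l_i$ locally Lipschitz. Consider a run with
$\delta(w^k)\to0$, as is the case in Theorems~\ref{thm:ae}--\ref{thm:def} and
whenever $\sum\eps_k<\infty$.
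\begin{enumerate}
\item[(a)] Every cluster point of $\{w^k\}$ is critical for $G$.
\item[(b)] Suppose that $\phi$ is coercive and $v^k\to\bar v$. Then $\{w^k\}$
converges if $Q_{\bar v}$ has a unique minimizer. It also converges if
Theorem~\ref{thm:rate} applies and $w\mapsto(g_i(w))_{i:\,\bar v_i>0}$ is
continuous and injective.
\end{enumerate}
\end{corollary}
\begin{proof}
Let $\bar w$ be a cluster point. Passing to the limit in
$G(w^k)\le U(w|w^k)+\delta(w^k)$ gives $G(\bar w)\le U(w|\bar w)$ for all $w$.
Since $F$ is differentiable and the losses are locally Lipschitz,
\eqref{eq:breg} yields
\[
 G(w)=U(w|\bar w)-o(|w-\bar w|)\ge G(\bar w)-o(|w-\bar w|).
\]
So $0$ is even a regular subgradient at $\bar w$. In (b), the run is bounded and
each cluster point minimizes $Q_{\bar v}$. Under Theorem~\ref{thm:rate} it also
satisfies $g_i(\bar w)=\bar u_i$ whenever $\bar v_i>0$. Either hypothesis leaves
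only one cluster point.
\end{proof}

Two examples show the limits of these results. Both have smooth losses, a
continuous weight function and a coercive lsc $\phi$, as required in \cite{ma}.

\begin{example}
Let $N=D=1$, $l(w)=(w-y)^2$ with $|y|<1$, and $f(v)=1/v$. Let $\phi(w)=-2w$ on
$[2,3]$ and $\phi=\infty$ elsewhere. On $[2,3]$ we have $v(w)=1/(w-y)<1$ and
$U(w'|w)=G(w)+v(w)(w'-w)^2$. Thus every sequence in $[2,3]$ with
$|w^{k+1}-w^k|\le\sqrt{\eps_k}$ is a run. If $\sum\sqrt{\eps_k}=\infty$, it can
cross the interval infinitely often. Hence (W) cannot be omitted from
Theorem~\ref{thm:ae}, and the error condition of Theorem~\ref{thm:def} is optimal
among non-increasing sequences.
\end{example}

\begin{example}\label{ex:zigzag}
Let $N=D=2$, $f(v)=(1-v)^2/2$ and $y=0$, with the squared loss. Choose smooth
$g_i$ equal to $\sqrt{w_i}$ on $[1/4,3/4]^2$, so that $l_i(w)=w_i$ and
$v_i(w)=1-w_i$ there. Traverse the segments $[1/4,3/4]\times\{1/4+2^{-n}\}$,
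$n\ge1$, in alternating directions, joining them by vertical edges. Call the
successive edges $C_1,C_2,\dots$, and let $\eta_n>0$ be the distance from $C_n$
to $\bigcup_{m\ge n+2}C_m$. Subdivide the edges so finely that, for every $n$,
the squared lengths of all pieces of $C_n,C_{n+1},\dots$ sum to at most
$\eta_n^2$. Let $w^0,w^1,\dots$ be the endpoints of the pieces in order, and
let $X$ be the closure of this set.

Put $\Gamma(w^k)=\frac12\sum_{j\ge k}|w^{j+1}-w^j|^2$, and $\Gamma=0$ on the rest
of $X$. This function is continuous on $X$. Let $\phi(w)=\Gamma(w)-F(w_1)-F(w_2)$
on $X$ and $\phi=\infty$ elsewhere. We claim that for $w\in X$,
\[
 U(w|w^k)=\Gamma(w)+\tfrac12|w-w^k|^2\ \ge\ \Gamma(w^k)=U(w^{k+1}|w^k).
\]
The inequality is clear for earlier points $w$. For later points on the current
or the next edge it follows from Pythagoras' theorem, and for all other points it
follows from the choice of $\eta_n$. So $\{w^k\}$ is an exact AOS sequence whose
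weights do not converge. Hence ``almost every'' cannot be replaced by ``every''
in Theorem~\ref{thm:ae}, and definability cannot be omitted from
Theorem~\ref{thm:def}.
\end{example}

\section{Conclusion}

We have strengthened the cluster point theorem for SPL to convergence of the whole
weight sequence. It holds for an arbitrary machine and almost all labels when the
errors vanish, and for the definable models of Theorem~\ref{thm:def} and all
labels under a sharp error condition. The limiting weights specify one weighted
training problem that the iterates solve asymptotically. As in \cite{ma}, the
weight function is continuous and each refit is compared with a global infimum.
We have not shown that the limit is a local minimizer of the implicit objective.

\appendix

\section{Proof of Theorem~\ref{thm:mm}}\label{app:mm}

We need two lemmas.

\begin{lemma}\label{lem:barrier}
Let $\{G_k\}$ be bounded, $\delta_k\ge0$, $\eps_k\to0$ and
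$G_{k+1}\le G_k-\theta\delta_k+\eps_k$. Let $\mathcal C$ be the set of limits of
$G_k$ along subsequences on which $\delta_k\to0$. If $\mathcal C$ has empty
interior, then $G_k$ converges.
\end{lemma}
\begin{proof}
Otherwise choose $c\notin\mathcal C$ with $\liminf G_k<c<\limsup G_k$. There is
$\mu>0$ such that, for large $k$, $|G_k-c|\le\mu$ implies $\delta_k\ge\mu$. Also
$\eps_k\le\theta\mu$ for large $k$. For such $k$, if $c-\mu\le G_k\le c$ then
$G_{k+1}\le G_k$, and if $G_k<c-\mu$ then $G_{k+1}\le c$. So the sequence
eventually stays at or below $c$, a contradiction.
\end{proof}

We use the following facts from \cite{vdd}. Infima and derivatives of definable
functions are definable. A definable family of nonempty sets has a definable
selection. A definable function of one variable is $C^2$ and monotone on each of
finitely many open intervals that cover its domain up to finitely many points.

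\begin{lemma}\label{lem:gap}
Let $G,U$ be definable and satisfy {\rm(Q)}. For each $c\in\R$ there are $\tau>0$
and a positive, non-increasing, integrable function $M$ on $(0,\tau)$ such that
\[
 3M(t)\sqrt{\delta(w)}\ge1\qquad\text{whenever }t=G(w)-c\in(0,\tau).
\]
\end{lemma}
\begin{proof}
The level sets $\{G=c+t\}$ are either empty for all small $t>0$, in which case
there is nothing to prove, or nonempty for all small $t>0$. In the latter case let
$\gamma(t)$ be the infimum of $\delta$ on the level set. Select a definable curve
$w(t)$ in it with $\delta(w(t))\le\gamma(t)+t^2$, and take $\xi$ from (Q).

On a small interval $(0,\tau]$ the coordinates of $\xi$ are $C^1$, monotone and
bounded, so $|\xi'|$ is integrable. We may also assume that $|\xi'|$ is monotone.
Then
\[
 M(t):=t^{-1/2}+\sup_{t/2\le s\le\tau}|\xi'(s)|
 \ \le\ t^{-1/2}+|\xi'(t/2)|+|\xi'(\tau)|
\]
is non-increasing and integrable, and $tM(t)\le\int_0^tM\to0$ as $t\to0$. Put
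$\eta=1/(2M(t)^2)\le t/2$. By (Q),
\[
 \delta(w(t))\ge G(w(t))-U(w(t-\eta)|w(t))\ge\eta-M(t)^2\eta^2=\frac1{4M(t)^2}.
\]
Thus $\gamma(t)\ge1/(4M(t)^2)-t^2\ge1/(9M(t)^2)$ for small $t$. It remains to
restrict $M$ to a smaller interval.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mm}]
(a) In the first case $G(w^k)$ converges by Lemma~\ref{lem:barrier}. In the second
it converges because $G(w^k)+\sum_{j\ge k}\eps_j$ is non-increasing. Hence
$d_k\to0$, and $\delta(w^k)\to0$ by \eqref{eq:d}. Under the additional hypotheses,
let $\bar w$ be a cluster point. Passing to the limit in
$G(w^k)\le U(w|w^k)+\delta(w^k)$ shows that $\bar w$ minimizes $U(\cdot|\bar w)$.
So $0\in\partial U(\bar w|\bar w)\subset\partial G(\bar w)$.

(b) By Lemma~\ref{lem:gap}, each $c$ has an interval $(c,c+\tau)$ free of
stationary values. This proves the first claim. For the second, we may assume
$\eps_k>0$, since adding $4^{-k}$ to $\eps_k$ preserves the hypotheses and
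increases $d_k$. Let $c=\lim G(w^k)$, take $M$ from Lemma~\ref{lem:gap}, and put
\[
 a_k=\sqrt{\eps_k},\qquad R_k=\sum_{j\ge k}\eps_j,\qquad
 t_k=G(w^k)-c,\qquad b_k=t_k+R_k .
\]
Then $b_k-b_{k+1}=d_k$ and $b_k\downarrow0$. Define $m(s)=1/a_j$ for
$s\in(2R_{j+1},2R_j]$. Its integral is $2\sum a_j<\infty$, and $m\ge1/a_k$ on
$(0,2R_k]$. Let $k$ be large.

If $t_k\ge R_k$, then $t_k\ge b_k/2$. Lemma~\ref{lem:gap} and \eqref{eq:d} give
$3M(b_k/2)\sqrt{d_k/\theta}\ge1$, so
\[
 \sqrt{d_k}\le\frac3{\sqrt\theta}\,M(b_k/2)\,d_k
 \le\frac3{\sqrt\theta}\int_{b_{k+1}}^{b_k}M(s/2)\,ds .
\]
If $t_k<R_k$, then $b_k<2R_k$, so
\[
 2\sqrt{d_k}\le a_k+\frac{d_k}{a_k}\le a_k+\int_{b_{k+1}}^{b_k}m(s)\,ds .
\]
Both bounds are summable over $k$.
\end{proof}

\section{Proof of Theorem~\ref{thm:ae}}\label{app:ae}

The first lemma uses only the assumptions of Section~2.1.

\begin{lemma}\label{lem:limit}
If $v^n\to v$ in $[0,1]^N$ and $Q_{v^n}(w^n)-P(v^n)\to0$, then both
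$Q_{v^n}(w^n)$ and $Q_v(w^n)$ tend to $P(v)$.
\end{lemma}
\begin{proof}
As an infimum of affine functions, $P$ is upper semicontinuous. So
$\limsup Q_{v^n}(w^n)\le P(v)$, and each $v_i^nl_i(w^n)$ is bounded. If $v_i>0$,
then $l_i(w^n)$ is bounded and $(v_i-v_i^n)l_i(w^n)\to0$. If $v_i=0$, this product
is non-positive. Hence $P(v)\le Q_v(w^n)\le Q_{v^n}(w^n)+o(1)$.
\end{proof}

Let $S(y)$ be the set of $v\in[0,1]^N$ for which $Q_v$ has a minimizing sequence
$\{w^n\}$ with $v(w^n)\to v$. Equivalently,
\begin{equation}\label{eq:S}
 \inf_w\{Q_v(w)+|v(w)-v|\}=\inf_wQ_v(w).
\end{equation}

We use two classical results.
\begin{itemize}
\item A Lipschitz map $T:\R^n\to\R^n$ sends null sets to null sets. For almost
every $y$, all points of $T^{-1}(y)$ are \textbf{regular}, meaning that $T$ is
differentiable there with invertible derivative. This follows from Rademacher's
theorem and the area formula \cite[3.1.6, 3.2.3]{federer}. Such a fiber consists
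of isolated points and is therefore countable.
\item For a Borel subset of a product of Polish spaces, the set of points with
uncountable section is analytic (Mazurkiewicz--Sierpi\'nski, see
\cite[\S29]{kechris}). Analytic subsets of $\R^N$ are Lebesgue measurable.
\end{itemize}

\begin{lemma}\label{lem:count}
Under {\rm(W)}, the set $S(y)$ is countable for almost every $y\in Y^N$.
\end{lemma}
\begin{proof}
For $I\subset\{1,\dots,N\}$ and $a\in A^{I^c}$, let $S_{I,a}(y)$ consist of the
$v\in S(y)$ with $v_i\notin A$ for $i\in I$ and $v_i=a_i$ for $i\notin I$. There
are countably many pairs $(I,a)$, so it suffices to treat one, and we may assume
$I\ne\emptyset$. Both sides of \eqref{eq:S} are upper semicontinuous in $(y,v)$.
Hence the graph of $S_{I,a}$ is Borel, and the set of $y$ for which $S_{I,a}(y)$
is uncountable is measurable. By Fubini's theorem we may fix $y_{I^c}$ and vary
only $y_I$.

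For $u\in\R^I$ define
\[
 \Psi(u)=\lim_{\eta\downarrow0}\ \inf\Big\{\phi(w)+\sum_{i\notin I}a_il_i(w):
 |g_I(w)-u|<\eta\Big\}\in\R\cup\{\infty\}.
\]
This function does not depend on $y_I$. Let $v\in S_{I,a}(y)$, with its minimizing
sequence $\{w^n\}$. For $i\in I$ we have $v_i>0$, so $l_i(w^n)$ is bounded, and
hence so is $g_i(w^n)$. Let $u$ be a cluster point of $g_I(w^n)$. By continuity,
$v_i=\omega(y_i,u_i)$ for $i\in I$, and
\[
 \Psi(u')+\sum_{i\in I}v_iL(y_i,u_i')\ \ge\ P(v)\ \ge\
 \Psi(u)+\sum_{i\in I}v_iL(y_i,u_i)\qquad\text{for all }u'.
\]
Put $p_i=\psi(y_i,u_i)$. By (W) and Taylor's formula, there is an integer $n\ge1$
such that
\begin{equation}\label{eq:prox}
 \Psi(u)<\infty,\qquad
 \Psi(u')\ge\Psi(u)-\ip p{u'-u}-n|u'-u|^2\quad\text{for }|u'-u|\le1/n .
\end{equation}

For each $n$, cover $\R^I$ by countably many cubes of diameter $1/n$. Consider all
pairs $(u,p)$ that satisfy \eqref{eq:prox} with $u$ in one fixed cube. This set
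does not depend on $y_I$. Adding the inequalities for two such pairs gives
$\ip{p'-p}{u'-u}\le2n|u'-u|^2$. With $z=(2n+1)u-p$ it follows that
\[
 \ip{z'-z}{u'-u}\ge|u'-u|^2 .
\]
So on this set $u$, and hence $p$, is a Lipschitz function of $z$. Extend both
functions to Lipschitz maps on $\R^I$. For each choice of indices $(j_i)_{i\in I}$
define the Lipschitz map
\[
 T(z)=\big(\chi_{j_i}(u_i(z),p_i(z))\big)_{i\in I}.
\]

We have obtained countably many maps $T:\R^I\to\R^I$, none depending on $y_I$. By
(W), each $v\in S_{I,a}(y)$ satisfies $v_i=\omega(y_i,u_i(z))$, $i\in I$, for one
of these maps and some $z\in T^{-1}(y_I)$. For almost every $y_I$, all these fibers
are countable.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ae}]
Let $S(y)$ be countable. Suppose that $G(w^n)\to c$ and $\delta(w^n)\to0$, and pass
to a subsequence with $v(w^n)\to v$. Lemma~\ref{lem:limit} gives $v\in S(y)$.
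Since $f$ is continuous as a map into $\R\cup\{\infty\}$, it also gives
$c=P(v)+\sum_if(v_i)$. So there are only countably many stationary values. By
Theorem~\ref{thm:mm}(a), $G(w^k)$ converges, $d_k\to0$ and $\delta(w^k)\to0$. By
Lemma~\ref{lem:limit}, all cluster points of $\{v^k\}$ lie in $S(y)$.

Fix $i$ and write $a=v_i^k$, $b=v_i^{k+1}$ and $q(s)=sl_i(w^{k+1})+f(s)$. Then $b$
minimizes $q$, and $q(a)-q(b)$ is the $i$th of the non-negative terms that make up
$U(w^{k+1}|w^k)-G(w^{k+1})$. By \eqref{eq:d},
\begin{equation}\label{eq:mid}
 d_k\ge q(a)-q(b)\ge q(a)+q(b)-2q\Big(\frac{a+b}2\Big)
 =f(a)+f(b)-2f\Big(\frac{a+b}2\Big).
\end{equation}
Strict convexity and compactness now give $v^{k+1}-v^k\to0$. The cluster set of a
bounded sequence with vanishing steps is connected. Since it is also countable, it
is a single point $\bar v$. Finally, $Q_{\bar v}(w^k)\to P(\bar v)$ by
Lemma~\ref{lem:limit}.
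\end{proof}

\begin{remark}
Suppose that $v^k$ is computed with a pace $\lambda_k$, that $f$ is finite, and that
$\eta_k=\sup|f_{\lambda_k}-f|\to0$. Put $\delta_k=Q_{v^k}(w^k)-P(v^k)$, and let the
refit satisfy $Q_{v^k}(w^{k+1})\le Q_{v^k}(w^k)-\theta\delta_k+\eps_k$. Then
$E(w^k,v^k)\le G(w^k)+2N\eta_k$. The estimate in \eqref{eq:mid} shows that
$v^k-v(w^k)\to0$, and we have
\[
 G(w^{k+1})\le E(w^{k+1},v^k)\le G(w^k)-\theta\delta_k+\eps_k+2N\eta_k .
\]
Lemmas~\ref{lem:barrier} and~\ref{lem:limit} apply to these sequences, so the proof
above again gives $v^k\to\bar v\in S(y)$.
\end{remark}

\section{Proof of Theorem~\ref{thm:rate}}\label{app:rate}

In terms of the residual $r=u-y$, put $\varrho(r)=F(r^2)$, so that the influence is
$\psi(r)=\varrho'(r)=2rh(r^2/\lambda)$. Index sets $I\subset\{1,\dots,N\}$ may be
empty, in which case $\R^I$ is a point. If $f(0)=\infty$, all weights are positive
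and we use only the full index set.

\medskip\noindent
(1) \emph{A parametrization independent of $y$ and $\lambda$.}
Given $I$, let $K$ be the supremum of all affine functions $a$ on $\R^I$ with
$a(g_I(w))\le\phi(w)+|g_I(w)|^2$ for all $w$. It is proper, convex and lsc. Its
proximal map $J=(\mathrm{id}+\partial K)^{-1}$ is defined everywhere and is
$1$-Lipschitz \cite{minty,rw}. Put
\[
 \Pi(z)=3J(z)-z,\qquad \Theta(z)=K(J(z))-|J(z)|^2 .
\]
We have $z-J(z)\in\partial K(J(z))$. The subgradient inequalities at $J(z)$ and
$J(z')$ give
\begin{equation}\label{eq:Theta}
 \Theta(z')-\Theta(z)=-\ip{\Pi(z)}{J(z')-J(z)}+O(|z'-z|^2).
\end{equation}

Now let $w\in\dom\phi$ and $I=\{i:v_i(w)>0\}$. Put $u=g_I(w)$,
$p_i=\psi(u_i-y_i)$, $z=3u-p$ and $\delta=\delta(w)$. Expand the squares in
$Q_{v(w)}(w')\ge Q_{v(w)}(w)-\delta$ and use $v_i(w)\le1$. With $u'=g_I(w')$ this
gives
\[
 \phi(w')+|u'|^2\ge\phi(w)+|u|^2+\ip{z-u}{u'-u}-\delta .
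\]
The right side is therefore an affine minorant of $K$. Also
$K(u)\le\phi(w)+|u|^2$. Writing $J=J(z)$, we obtain
\[
 K(J)+\ip{z-J}{u-J}\ \le\ \phi(w)+|u|^2\ \le\ K(J)+\ip{z-u}{u-J}+\delta .
\]
The upper bound exceeds the lower bound by $\delta-|u-J|^2$. Consequently
\begin{equation}\label{eq:approx}
 |u-J(z)|\le\sqrt\delta,\qquad |p-\Pi(z)|\le3\sqrt\delta,\qquad
 \phi(w)=\Theta(z)-\ip{\Pi(z)}{u-J(z)}+O(\delta).
\end{equation}

\medskip\noindent
(2) \emph{The exceptional paces and labels.}
For each $I$, $i\in I$ and $s\in\Sigma$, consider the set
\[
 Z_{I,i,s}=\{z\in\R^I:\Pi_i(z)=2\sqrt\lambda\,s\,h(s^2)\}.
\]
Different values of $\lambda$ give disjoint sets. So for all but countably many
$\lambda$, all these sets are null. Fix such a $\lambda$.

By (R), there is a countable family of compact intervals $B$ on which $\psi$ has a
Lipschitz inverse, such that each compact subset of
$\operatorname{cl}\{r:h(r^2/\lambda)>0\}\setminus\sqrt\lambda\,\Sigma$ is covered by
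finitely many of them. Add the singletons of $\sqrt\lambda\,\Sigma$ to the family.
Extend each inverse to a Lipschitz function $\chi_B$ on $\R$. In particular, (W)
holds with $A=\{0\}$. Since $\psi$ is monotone on $B$, for $r,r'\in B$ we have
\begin{equation}\label{eq:rho}
 |\varrho(r')-\varrho(r)-\psi(r)(r'-r)|\le|r'-r|\,|\psi(r')-\psi(r)| .
\end{equation}
For each $I$ and each choice of $(B_i)_{i\in I}$, put
$r_i(z)=\chi_{B_i}(\Pi_i(z))$ and
\[
 T(z)=J(z)-r(z),\qquad
 c_T(z)=\Theta(z)+\sum_{i\in I}\varrho(r_i(z))+\sum_{i\notin I}f(0).
\]
Let $X_T=\{z:\Pi_i(z)\in\psi(B_i)\text{ for all }i\in I\}$, and let
$\hat\Pi(z)\in\R^N$ be $\Pi(z)$ extended by zeros. We claim that almost every $y$
satisfies the conclusion of Theorem~\ref{thm:ae} and has the following two
properties.
\begin{enumerate}
\item[(P1)] For each $T$, all points of $T^{-1}(y_I)$ are regular and lie outside
the sets $Z_{I,i,s}$.
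\item[(P2)] Among all pairs $(T,z)$ with $z\in X_T$ and $T(z)=y_I$, the number
$c_T(z)$ determines the vector $\hat\Pi(z)$.
\end{enumerate}
Property (P1) holds because there are countably many maps $T$, all Lipschitz. For
(P2), split the regular points in $X_T$ into countably many pieces on which $T$ has
a Lipschitz inverse. To do so, take the points $z$ such that
$|T(z')-T(z)|\ge|z'-z|/n$ whenever $|z'-z|\le1/n$, and intersect with cubes of
diameter $1/n$. Each piece defines functions $c(y)=c_T(z)$ and
$\hat p(y)=\hat\Pi(z)$ on the set of $y$ with $y_I=T(z)$ for some $z$ in the piece.
By \eqref{eq:Theta} and \eqref{eq:rho}, on this set
\[
 c(y')-c(y)=-\ip{\hat p(y)}{y'-y}+O(|y'-y|^2).
\]
Given two pieces, let $H$ be the set where $c_1=c_2$ but $\hat p_1\ne\hat p_2$. For
$y,y'\in H$ we get $\ip{\hat p_1(y)-\hat p_2(y)}{y'-y}=O(|y'-y|^2)$. So $H$ has
outer density zero at each of its points, and it is null by the Lebesgue density
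theorem. There are countably many pairs of pieces, and (P2) follows.

\medskip\noindent
(3) \emph{The error bound.}
Fix such a $y$ and a run as in the theorem. By Theorem~\ref{thm:ae}, $c$ and
$\bar v$ exist and $\delta_k=\delta(w^k)\to0$. From any subsequence extract a further
one along which $I=\{i:v_i^k>0\}$ is constant and $u^k=g_I(w^k)$ converges to some
$\bar u$. Define $p^k$ and $z^k$ as in step (1), put $r^k=u^k-y_I$, and denote their
limits by $\bar p,\bar z,\bar r$. By \eqref{eq:approx}, $\bar u=J(\bar z)$ and
$\bar p=\Pi(\bar z)$.

Each $\bar r_i$ lies in a member of our family, so $T(\bar z)=y_I$ for some $T$. By
(P1), no $\bar r_i$ belongs to $\sqrt\lambda\,\Sigma$. After a further extraction,
each $r_i^k$ therefore stays in one interval $B_i$. Let $T$ now be the map given by
these intervals. Since $y_i=u_i^k-\chi_{B_i}(p_i^k)$, \eqref{eq:approx} gives
\[
 |T(z^k)-y_I|=O(\sqrt{\delta_k}),\qquad T(\bar z)=y_I,\qquad \bar z\in X_T .
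\]
As $\bar z$ is regular, $|z^k-\bar z|=O(\sqrt{\delta_k})$. By \eqref{eq:approx}, the
same bound holds for $|u^k-\bar u|$ and $|p^k-\bar p|$. The weights outside $I$ are
zero, so $|v^k-\bar v|=O(\delta_k^{\alpha/2})$. Next,
\eqref{eq:Theta}--\eqref{eq:rho} give
\begin{align*}
 \phi(w^k)&=\Theta(\bar z)-\ip{\bar p}{u^k-\bar u}+O(\delta_k),\\
 \sum_{i\in I}\varrho(r_i^k)&=\sum_{i\in I}\varrho(\bar r_i)
 +\ip{\bar p}{u^k-\bar u}+O(\delta_k).
\end{align*}
Also $F(l_i(w^k))=f(0)$ for $i\notin I$. Adding these yields
$G(w^k)=c_T(\bar z)+O(\delta_k)$, and thus $c_T(\bar z)=c$.

By (P2), $\hat\Pi(\bar z)$ is the same for all subsequences. If $\bar v_i>0$, then
$i\in I$ and $\bar u_i=y_i+\bar p_i/(2\bar v_i)$, so $g_i(w^k)$ converges along the
whole run. Every subsequence has a further one along which $e_k=O(\delta_k)$. Hence
this bound holds along the whole run.

\medskip\noindent
(4) \emph{The rates.}
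Put $t_k=G(w^k)-c$. By step (3), there is $\kappa\in(0,1)$ with
$t_{k+1}\le t_k-\kappa|t_k|+\eps_k$ for large $k$. So
$t_{k+1}\le(1\pm\kappa)t_k+\eps_k$ for both signs. Iterating the two inequalities
and using $t_k\to0$, we get
\[
 -\sum_{j\ge k}(1+\kappa)^{k-j-1}\eps_j\ \le\ t_k\ \le\
 C(1-\kappa)^k+\sum_{j<k}(1-\kappa)^{k-1-j}\eps_j .
\]
Thus $|t_k|$ has the stated geometric or polynomial decay. So does $e_k$, because
$\theta\delta_k\le t_k-t_{k+1}+\eps_k$. \qed

\section{Proof of Theorem~\ref{thm:def}}\label{app:def}

In case (iii), choose a bound for the losses along the run and set $\phi=\infty$
wherever a loss exceeds it. This can only decrease the gaps, so the sequence is still
a run, with the same $d_k$. We apply Theorem~\ref{thm:mm} to this restricted problem.
In the other cases we apply it to the original problem.

\medskip\noindent
(1) \emph{Condition {\rm(Q)} holds.}
Let $w(t)$ be a curve as in (Q). Fix $i$, and put $\ell(t)=l_i(w(t))$ and
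$\nu(t)=v^*(\ell(t))$. By \eqref{eq:breg}, it suffices to find a bounded definable
curve $\xi_i$ with
\[
 (\nu(t)-\nu(s))(\ell(s)-\ell(t))\le|\xi_i(s)-\xi_i(t)|^2\qquad(t/2\le s\le t)
\]
for small $t$. If $\ell$ is bounded near $0$, take $\xi_i=(\ell,\nu)$. If $\nu$
vanishes near $0$, take $\xi_i=0$. By monotonicity, the only other possibility is
that $\ell(t)\to\infty$ and $\nu(t)>0$, and this can occur only in case (i).

In that case $F(\ell(t))$ is bounded, because $G(w(t))$ is bounded and its other
terms are bounded below. So $F$ has a finite limit at infinity, and concavity gives
$\nu\ell/2\le F(\ell)-F(\ell/2)\to0$. The semialgebraic functions $\ell$ and $\nu$
have convergent Puiseux expansions, with leading orders $t^{-a}$ and $t^b$ say. Then
$b>a>0$, $\ell'=O(t^{-a-1})$ and $\nu'=O(t^{b-1})$. The product above is therefore
at most $C(t-s)^2t^{b-a-2}$, and we can take $\xi_i(t)=C't^{(b-a)/2}$ with $C'$
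large.

Theorem~\ref{thm:mm} now shows that $G(w^k)$ converges and $d_k\to0$. By
\eqref{eq:d} for the original problem, $\delta(w^k)\to0$. Under the stronger error
condition we also have $\sum\sqrt{d_k}<\infty$.

\medskip\noindent
(2) \emph{The weights converge.}
Suppose that $\liminf v_i^k<\limsup v_i^k$. Since $f$ is definable and strictly
convex, there is a nondegenerate compact interval $B$ strictly between these numbers
near which $f$ is $C^2$ with $f''\ge\mu>0$. Let $\pi$ be the projection of $[0,1]$
onto $B$, and let $a,b,q$ be as in \eqref{eq:mid}. If $\pi(a)\ne\pi(b)$, the points
$b,\pi(b),\pi(a),a$ occur in this order along the line. The convex function $q$ is
minimal at $b$, so it is non-decreasing in that direction. Hence
\[
 d_k\ge q(a)-q(b)\ge q(\pi(a))-q(\pi(b))\ge\frac\mu2\,|\pi(a)-\pi(b)|^2 .
\]
It follows that $\sum_k|\pi(v_i^{k+1})-\pi(v_i^k)|<\infty$. But $\pi(v_i^k)$ visits
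both endpoints of $B$ infinitely often, a contradiction. So $v^k$ converges, and
Lemma~\ref{lem:limit} gives the last assertion. \qed

\begin{thebibliography}{99}\small
\bibitem{kumar} M. P. Kumar, B. Packer, D. Koller. Self-paced learning for latent
variable models. NIPS, 2010.
\bibitem{jiang} L. Jiang, D. Meng, T. Mitamura, A. Hauptmann. Easy samples first:
self-paced reranking for zero-example multimedia search. ACM Multimedia, 2014.
\bibitem{zhao} Q. Zhao et al. Self-paced learning for matrix factorization. AAAI, 2015.
\bibitem{meng} D. Meng, Q. Zhao, L. Jiang. What objective does self-paced learning
indeed optimize? arXiv:1511.06049.
\bibitem{ma} Z. Ma, S. Liu, D. Meng. On convergence property of implicit self-paced
objective. arXiv:1703.09923.
\bibitem{liu} S. Liu, Z. Ma, D. Meng, et al. Understanding self-paced learning under
concave conjugacy theory. arXiv:1805.08096.
\bibitem{wu} C. F. J. Wu. On the convergence properties of the EM algorithm.
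Ann. Statist. 11, 1983.
\bibitem{abs} H. Attouch, J. Bolte, B. F. Svaiter. Convergence of descent methods for
semi-algebraic and tame problems. Math. Program. 137, 2013.
\bibitem{bp} J. Bolte, E. Pauwels. Majorization-minimization procedures and
convergence of SQP methods for semi-algebraic and tame programs. Math. Oper. Res. 41, 2016.
\bibitem{lethi} H. A. Le Thi, V. N. Huynh, T. Pham Dinh. Convergence analysis of
difference-of-convex algorithm with subanalytic data. J. Optim. Theory Appl. 179, 2018.
\bibitem{lpt} T. Liu, T. K. Pong, A. Takeda. A refined convergence analysis of
pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection.
Comput. Optim. Appl. 73, 2019.
\bibitem{niu} Y.-S. Niu. On the convergence analysis of DCA. arXiv:2211.10942.
\bibitem{cfs} H. Chen, J. Fan, A. M.-C. So. A unified framework for iterate
convergence of Bregman proximal methods. arXiv:2608.05536.
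\bibitem{pkv} L. Peng, C. K\"ummerle, R. Vidal. On the convergence of IRLS and its
variants in outlier-robust estimation. CVPR, 2023.
\bibitem{minty} G. J. Minty. Monotone (nonlinear) operators in Hilbert space.
Duke Math. J. 29, 1962.
\bibitem{dl} D. Drusvyatskiy, A. S. Lewis. Generic nondegeneracy in convex
optimization. Proc. Amer. Math. Soc. 139, 2011.
\bibitem{dil} D. Drusvyatskiy, A. D. Ioffe, A. S. Lewis. Generic minimizing behavior
in semialgebraic optimization. SIAM J. Optim. 26, 2016.
\bibitem{benaim} M. Bena\"im. Dynamics of stochastic approximation algorithms.
S\'eminaire de Probabilit\'es XXXIII, 1999.
\bibitem{kurdyka} K. Kurdyka. On gradients of functions definable in o-minimal
structures. Ann. Inst. Fourier 48, 1998.
\bibitem{lmq} X. Li, A. Milzarek, J. Qiu. Convergence of random reshuffling under the
Kurdyka--{\L}ojasiewicz inequality. SIAM J. Optim. 33, 2023.
\bibitem{rw} R. T. Rockafellar, R. J.-B. Wets. Variational Analysis. Springer, 1998.
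\bibitem{vdd} L. van den Dries, C. Miller. Geometric categories and o-minimal
structures. Duke Math. J. 84, 1996.
\bibitem{federer} H. Federer. Geometric Measure Theory. Springer, 1969.
\bibitem{kechris} A. S. Kechris. Classical Descriptive Set Theory. Springer, 1995.
\end{thebibliography}

\end{document}
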